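# Testing Slater determinants at growing particle number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Testing whether a state of $k$ fermions in $n$ orbitals is a Slater determinant takes $\Theta(\min\{\sqrt n,n/r\})$ copies with a register of $r\le n$ levels, provided that $k$ and the infidelity threshold $\varepsilon$ are fixed. We prove lower bounds that grow with $k$, for every $k\le n/2$ and with errors on both sides. When mixed inputs are allowed and $\varepsilon\le1/2$, arbitrary adaptive measurements on separate copies need $\Omega(\min\{k\sqrt n/\varepsilon,(kn/\varepsilon)^{2/3}\})$ copies. For $k\le\varepsilon\sqrt n$ this matches a known test, so the optimal cost without quantum memory is $\Theta(k\sqrt n/\varepsilon)$. At fixed filling and threshold it raises the lower bound from $\sqrt n$ to $n^{4/3}$. For $\varepsilon\le1/3$, a register that stays coherent throughout needs $\Omega(\min\{\sqrt{kn},kn/r\}/\varepsilon)$ copies. Hence $n$ levels leave a cost $\Omega(n)$ at fixed filling, which answers a question of Chen. For fixed $\varepsilon<1$ and $k\ge2$ both bounds hold for pure inputs, and their half-filling values apply to pure Gaussian targets. We do not show that either bound is tight at fixed filling.

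## I. INTRODUCTION

Slater determinants are the pure states of noninteracting fermions, and a test for them decides whether a preparation has mean-field form. If pairs of copies can be measured jointly, the number of copies does not depend on the size of the system [2–4]. Yaghubi Rad *et al.* [2] and Arunachalam and Schatzki [5] asked what happens when little quantum memory is available. For a fixed number $k$ of particles and a fixed infidelity threshold $\varepsilon$, Chen [1] found the optimal number of copies with $r\le n$ register levels,

$$T=\Theta(\min\{\sqrt n,\,n/r\}).\tag{1}$$

The lower bound in Eq. (1) holds at every filling, but its hard inputs keep all but one or two particles in known orbitals, so it does not increase with $k$. The separate-measurement test of Ref. [1] uses $O(k\sqrt n/\varepsilon+k^2/\varepsilon^2)$ copies. At fixed filling the known bounds are therefore $\sqrt n$ and $n^2$. Reference [1] ends by asking whether $n$ levels give a bounded cost in that regime when errors on both sides are allowed.

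We show that separate measurements need

$$T=\Omega\big(\min\{k\sqrt n/\varepsilon,\ (kn/\varepsilon)^{2/3}\}\big)\tag{2}$$

copies for $\varepsilon\le1/2$ if mixed inputs are allowed. This fixes the joint dependence on $k$, $n$ and $\varepsilon$ for $k\le\varepsilon\sqrt n$, and it is superlinear in $n$ at fixed filling. For a coherent register we raise the two branches of the lower bound in Eq. (1) by factors $\sqrt k$ and $k$. The question of Ref. [1] thus has a negative answer.

The hard input for Eq. (2) is a random determinant in which one particle is occasionally replaced. We compare it directly with the noiseless determinant, without passing through the maximally mixed state. Orbital invariance turns the effect of the noise into a sum of products of two score vectors. Given the determinant, a score has mean squared length $k(n-k)$. Given only $m$ further unmeasured copies, its effective squared length after $t$ measurements is $O(n+t+m)$. This gain comes from antisymmetry, through an inequality for multiplication by a sum of minors.

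The closest bounds in method are those of Rubin, who limits the single-copy Fisher information of fermionic Gaussian states near the maximally mixed state [6]. Multiplying a trace bound by an operator-norm bound, he obtains a cost of order $n^{3/2}$ for testing maximal mixedness [7]. We use the same product of two bounds. In our problem, however, the null state is pure and unknown, and a trace bound of order $n$ fails when that state is revealed. Our coherent-register proof uses the prediction, transport and affinity method of He [8], as presented in Ref. [1], on a new family of inputs.

Section II states the results and Table I compares them with earlier work. Sections III–V prove them for determinants, and Sec. VI turns to Gaussian targets.

## II. SETTING AND RESULTS

### A. Tests and registers

We follow the model of Ref. [1]. Inputs are states on $\mathcal H=\bigwedge^k\mathbb C^n$ with $1\le k\le n/2$. Particle–hole conjugation covers larger fillings. The infidelity of $\rho$ is $e=1-\max_\phi\langle\phi|\rho|\phi\rangle$, where $\phi$ runs over all determinants. A test receives $T$ copies. With probability at least $2/3$ it must accept if $e=0$ and reject if $e\ge\varepsilon$.

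With a *coherent register*, each step applies an arbitrary instrument to the register and the new copy, and leaves a classical outcome and at most $r$ levels. The instrument may depend on the whole classical record. The case $r=1$ is that of *separate measurements*. Sums over outcomes stand for integrals when outcomes are continuous. We write TV for total variation distance and $C$ for absolute constants.

### B. Replacing one particle

Put $d=k(n-k)$ and $d_+=d+k$. Let $\xi^\alpha$ be an orthonormal Hermitian basis of the $n\times n$ matrices and let $X_\alpha=\sum_{pq}\xi^\alpha_{pq}a_p^\dagger a_q$. For a determinant $\phi$ write

$$\Phi=|\phi\rangle\langle\phi|,\qquad \gamma_\alpha=\langle\phi|X_\alpha|\phi\rangle,\qquad \tilde X_\alpha=X_\alpha-\gamma_\alpha .$$

Let $Q_J$ project onto the states with $J$ particles outside the occupied subspace of $\phi$. Its rank is $d_J=\binom kJ\binom{n-k}J$. Evaluating $\sum_\alpha X_\alpha\otimes X_\alpha=\sum_{pq}a_p^\dagger a_q\otimes a_q^\dagger a_p$ in an orbital basis adapted to $\phi$ gives

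$$\begin{gathered}\sum_\alpha X_\alpha^2=d_+I,\qquad\sum_\alpha\gamma_\alpha^2=k,\qquad\sum_\alpha\gamma_\alpha X_\alpha\phi=k\phi,\\ \sum_\alpha X_\alpha\phi\otimes X_\alpha\phi=k\,\phi\otimes\phi,\qquad\sum_\alpha\tilde X_\alpha\Phi\tilde X_\alpha=Q_1 .\end{gathered}\tag{3}$$

The channel $\mathcal C(\rho)=d_+^{-1}\sum_\alpha X_\alpha\rho X_\alpha$ removes a particle and inserts one into a random empty orbital. By Eq. (3),

$$\mathcal C(\Phi)=(k\Phi+Q_1)/d_+ .\tag{4}$$

### C. Results

**Theorem 1 (Separate measurements).** Let $1\le k\le n/2$, and consider adaptive tests with $r=1$.

(i) If mixed alternatives are allowed and $0<\varepsilon\le1/2$, Eq. (2) holds with an absolute constant.

(ii) If in addition $k\le\varepsilon\sqrt n$, the optimal number of copies is $\Theta(k\sqrt n/\varepsilon)$.

(iii) For $k\ge2$ and fixed $0<\varepsilon<1$, $\Omega(\min\{k\sqrt n,(kn)^{2/3}\})$ copies are necessary even if all alternatives are pure. The constant depends only on $\varepsilon$.

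**Theorem 2 (Coherent register).** Let $1\le k\le n/2$ and $r\ge1$.

(i) If mixed alternatives are allowed and $0<\varepsilon\le1/3$, a test with a coherent $r$-level register needs

$$T=\Omega\big(\min\{\sqrt{kn},\,kn/r\}/\varepsilon\big)\tag{5}$$

copies, with an absolute constant.

(ii) For $k\ge2$ and fixed $0<\varepsilon<1$, $\Omega(\min\{\sqrt{kn},kn/r\})$ copies are necessary even if all alternatives are pure. The constant depends only on $\varepsilon$.

**Corollary 1 (Fixed filling).** Fix $k/n\in(0,1/2]$ and $0<\varepsilon<1$. Even for pure inputs, separate measurements need $\Omega(n^{4/3})$ copies, and a coherent register with $O(n)$ levels needs $\Omega(n)$ copies.

TABLE I. Numbers of copies with error $1/3$ on each side. The threshold is fixed except in the first row, where $\varepsilon\le1/2$ and mixed alternatives are allowed.

| Target and regime | This work | Ref. [1] |
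|---|---|---|
| Determinants, $r=1$, $k\le\varepsilon\sqrt n$ | $\Theta(k\sqrt n/\varepsilon)$ | $\Omega(\sqrt n)$, $O(k\sqrt n/\varepsilon)$ |
| Determinants, $r=1$, $k\ge\sqrt n$ | $\Omega((kn)^{2/3})$ | $\Omega(\sqrt n)$, $O(k^2)$ |
| Determinants, coherent register | $\Omega(\min\{\sqrt{kn},kn/r\})$ | $\Omega(\min\{\sqrt n,n/r\})$ |
| Pure Gaussian states, $r=1$ | $\Omega(n^{4/3})$ | $\Omega(\sqrt n)$, $O(n^2)$ |
| Pure Gaussian states, coherent register | $\Omega(\min\{n,n^2/r\})$ | $\Omega(\min\{\sqrt n,n/r\})$ |

Three results of Ref. [1] enter the proofs.

- Its Proposition 1 gives a test with $r=1$ and $O(k\sqrt n/\varepsilon+k^2/\varepsilon^2)$ copies, for pure or mixed inputs.
- Its Theorem 1(i) gives the lower bound in Eq. (1) for pure alternatives, $2\le k\le n/2$ and $r\le n$, with constants depending only on $\varepsilon$. We need it only for bounded $k$.
- Its Lemma F1 gives a $\delta$-net of the pure Gaussian vectors on $n$ modes with log-cardinality $O(n^2\ln(n/\delta))$.

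## III. SEPARATE MEASUREMENTS

Draw one determinant from the invariant probability measure $d\phi$, and supply $(1-\tau)\Phi+\tau\mathcal C(\Phi)$ on every copy. Let $P_\tau$ be the law of the record.

**Proposition 1 (Replacement noise).** For every adaptive sequence of $T$ separate measurements and every $0\le\tau\le1$,

$$\mathrm{TV}(P_\tau,P_0)\le C\,\tau\,\frac{T\sqrt{n+T}}{kn}.\tag{6}$$

By Eq. (4), the noisy state has largest eigenvalue $1-\tau d/d_+\le1-\tau/2$. Taking $\tau=2\varepsilon$ makes it an alternative, so a successful test has $\mathrm{TV}\ge1/3$. This proves Theorem 1(i). For $k\le\varepsilon\sqrt n$ the first branch of Eq. (2) is the smaller one, and $k^2/\varepsilon^2\le k\sqrt n/\varepsilon$. The test of Ref. [1] then gives part (ii). The rest of this section proves Proposition 1.

### A. Scores and orbital invariance

We may fix the random seed of the test and refine its outcomes. Each measurement then has effects $|v\rangle\langle v|$ with $v\ne0$. A record of length $t$ is a list of vectors $y=(y_1,\dots,y_t)$, with likelihood

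$$\ell_y(\phi)=\prod_{s\le t}|\langle y_s|\phi\rangle|^2 .$$

This function is real analytic and nonzero, hence positive almost everywhere. In this section $\mathbb E$ refers to the noiseless joint law of $\phi$ and $y$.

The score of copy $s$ is the complex vector $S_s$ with components

$$S_{s,\alpha}=\langle y_s|\tilde X_\alpha|\phi\rangle/\langle y_s|\phi\rangle .$$

Dot products are bilinear. Equation (3) gives $\gamma\cdot S_s=0$. Together with completeness of the measurement it also gives, conditionally on $\phi$ and the earlier outcomes,

$$\mathbb ES_s=0,\qquad\mathbb E|S_s|^2=d,\qquad\mathbb E|S_s\cdot z|^2\le|z|^2 .\tag{7}$$

Let $V_m$ be the span of the vectors $\phi^{\otimes m}$. For a function $g$ of the determinant, define an operator on $V_m$ by

$$B_m(g)=\int g\,\Phi^{\otimes m}\,d\phi .$$

Thus $B_m(\ell_y)$ is the unnormalized state of $m$ unmeasured copies given the record. It is positive definite on $V_m$. Write $X_\alpha^{(s)}$ for $X_\alpha$ on copy $s$, and $X_\alpha^{[m]}$ for its sum over $m$ copies.

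**Lemma 1 (Invariance).** For $s\le t$ and $m\ge0$,

$$\sum_\alpha X_\alpha^{[m]}B_m(\ell_y\bar S_{s,\alpha})=B_m\Big(\ell_y\Big[d-\sum_{u\le t}S_u\cdot\bar S_s\Big]\Big).\tag{8}$$

For $m=0$ the left side is zero.

*Proof.* Put $j=t+m$ and $\Omega_j=B_j(1)$. This operator commutes with $X_\alpha^{[j]}$, so Eq. (3) gives

$$\sum_\alpha X_\alpha^{[j]}\Omega_jX_\alpha^{(s)}=[d_++(j-1)k]\,\Omega_j,\qquad\sum_\alpha X_\alpha^{[j]}B_j(\gamma_\alpha)=jk\,\Omega_j .$$

Subtracting, $\sum_\alpha X_\alpha^{[j]}\int\Phi^{\otimes j}\tilde X_\alpha^{(s)}d\phi=d\,\Omega_j$. Split $X_\alpha^{[j]}$ into its terms on the first $t$ copies and on the last $m$. In the former, $X_\alpha$ may be replaced by $\tilde X_\alpha$ inside the integral, because $\sum_\alpha\gamma_\alpha\Phi\tilde X_\alpha=0$. Now take the partial expectation in $y_1\otimes\dots\otimes y_t$. ∎

### B. Unmeasured copies as side information

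For $\rho\ge0$ and an operator $Z$ that vanishes on $\ker\rho$, put

$$\mathcal Q(Z,\rho)=\operatorname{Tr}Z\rho^{-1}Z^\dagger .$$

The operator $Z\rho^{-1}Z^\dagger$ is the least $K$ for which $\begin{pmatrix}K&Z\\Z^\dagger&\rho\end{pmatrix}\ge0$. Consequently $\mathcal Q$ is subadditive in the pair $(Z,\rho)$, and it does not increase when one channel acts on both arguments [9].

For a random variable $R$ depending on $\phi$ and the first $t$ outcomes, define

$$\mathcal N_{t,m}(R)=\sum_{y_1,\dots,y_t}\mathcal Q\big(B_m(\ell_yR),B_m(\ell_y)\big).$$

For vector-valued $R$ we also sum over components. The Cauchy–Schwarz inequality and the two properties of $\mathcal Q$ give

$$\Big(\sum_y\Big|\int\ell_yR\,d\phi\Big|\Big)^2\le\mathcal N_{t,0}(R)\le\mathcal N_{t,m}(R)\le\mathbb E|R|^2 .\tag{9}$$

We randomize $m$ so that one additional copy matters little, much as in information-theoretic de Finetti arguments [10]. Set $M=n+T$. Give $m\ge M$ probability proportional to $[M/(M+1)]^m$, denote the average by $\mathrm{Av}$, and define the seminorm

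$$\|R\|_t^2=\mathrm{Av}\,\mathcal N_{t,m}(R).$$

Then $\mathrm{Av}\,m=2M$, and every nonnegative sequence obeys

$$\mathrm{Av}\,z_{m+1}\le(1+1/M)\,\mathrm{Av}\,z_m .\tag{10}$$

**Lemma 2 (Squares accumulate).** Let $t\le T$. Suppose that $D_s$ depends on $\phi,y_1,\dots,y_s$ and has mean zero given $\phi,y_1,\dots,y_{s-1}$. Then

$$\Big\|\sum_{s\le t}D_s\Big\|_t^2\le15\sum_{s\le t}\|D_s\|_s^2 .$$

*Proof.* We may assume that the right side is finite. Let $R=D_1+\dots+D_{s-1}$. For a record $y$ of length $s-1$ put $\rho=B_m(\ell_y)$ and $L=B_m(\ell_yR)\rho^{-1}$. For the next outcome $v$ put

$$\rho_v=B_m(\ell_{yv}),\qquad Y_v=B_m(\ell_{yv}R)-L\rho_v,\qquad Z_v=B_m(\ell_{yv}D_s).$$

We have $\sum_v\rho_v=\rho$ and $\sum_vY_v=\sum_vZ_v=0$. The cross terms with $L$ therefore cancel, and

$$\sum_v\mathcal Q(L\rho_v+Y_v+Z_v,\rho_v)=\operatorname{Tr}L\rho L^\dagger+\sum_v\mathcal Q(Y_v+Z_v,\rho_v).$$

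The same identity holds with $Z_v$ omitted. The pairs on its left side then arise from $(B_{m+1}(\ell_yR),B_{m+1}(\ell_y))$ by measuring one copy. Monotonicity gives

$$\sum_{y,v}\mathcal Q(Y_v,\rho_v)\le\mathcal N_{s-1,m+1}(R)-\mathcal N_{s-1,m}(R).$$

Using $\mathcal Q(Y+Z,\rho)\le2\mathcal Q(Y,\rho)+2\mathcal Q(Z,\rho)$, we obtain

$$\mathcal N_{s,m}(R+D_s)\le2\mathcal N_{s-1,m+1}(R)-\mathcal N_{s-1,m}(R)+2\mathcal N_{s,m}(D_s).$$

By Eq. (10), $\|R+D_s\|_s^2\le(1+2/M)\|R\|_{s-1}^2+2\|D_s\|_s^2$. Iterate, using $2(1+2/M)^T\le2\exp(2)<15$. ∎

### C. One score and a pair of scores

**Lemma 3 (One score).** For every $t\ge1$ and $m\ge0$,

$$\mathcal N_{t,m}(\bar S_t)\le5(n+t+m),\qquad\mathcal N_{t,m}(|S_t|^2-d)\le d_+(n+t+m).\tag{11}$$

Appendix A gives the proof. Averaging over $m$ yields $\|\bar S_t\|_t^2\le15M$ and $\||S_t|^2-d\|_t^2\le3d_+M$ for $t\le T$. The first estimate replaces the value $d$ in Eq. (7).

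**Lemma 4 (A new score against the earlier ones).** Let $t<T$, let $\omega_1,\dots,\omega_t$ be real constants, and put $G=\sum_s\omega_sS_s$ and $W=\sum_s\omega_s^2$. Then

$$\|S_{t+1}\cdot\bar G\|_{t+1}^2\le CMW .$$

*Proof.* For a record $y$ of length $t$ let $\rho=B_{m+1}(\ell_y)$ and

$$Z=\sum_\alpha X_\alpha^{(1)}B_{m+1}(\ell_y\bar G_\alpha).$$

Since $\gamma\cdot\bar G=0$, measuring the first of these $m+1$ copies gives

$$\langle v|Z|v\rangle=B_m(\ell_{yv}\,S_{t+1}\cdot\bar G),\qquad\langle v|\rho|v\rangle=B_m(\ell_{yv}).$$

Hence $\mathcal N_{t+1,m}(S_{t+1}\cdot\bar G)\le\sum_y\|Z\rho^{-1/2}\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.

Let $\Pi$ project onto $V_{m+1}$, and split $Z$ into the orthogonal parts $(I-\Pi)Z$ and $\Pi Z$. For $m\ge n$, Lemma B1 applied to each column bounds the contribution of the first part by $5\mathcal N_{t,m+1}(\bar G)$.

For the second part, permutation symmetry gives $\Pi X_\alpha^{(1)}\Pi=X_\alpha^{[m+1]}\Pi/(m+1)$. By Lemma 1,

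$$\Pi Z=-\frac{B_{m+1}(\ell_y[A+A'])}{m+1},$$

where

$$A=\sum_{s\le t}\omega_s(|S_s|^2-d),\qquad A'=\sum_{\substack{s,u\le t\\u\ne s}}\omega_s\,S_u\cdot\bar S_s .$$

Averaging with Eq. (10), and using Eq. (9) for $A'$, gives

$$\|S_{t+1}\cdot\bar G\|_{t+1}^2\le10\|\bar G\|_t^2+\frac4{M^2}\big(\|A\|_t^2+\mathbb E|A'|^2\big).$$

Lemmas 2 and 3 give $\|\bar G\|_t^2\le225MW$ and $\|A\|_t^2\le45d_+MW$. The terms of $A'$ with $u>s$ form a martingale in $u$, and those with $u<s$ form a martingale in $s$. By Eq. (7) each of the two has second moment at most $TdW$, so $\mathbb E|A'|^2\le4TdW$. The claim follows from $T\le M$ and $d_+\le M^2$. ∎

### D. From scores to total variation

Let $\mathcal I$ be a fixed set of copies, with indicator $w$. Identify a complete record $y$ with $y_1\otimes\dots\otimes y_T$, and put

$$\Delta_{\mathcal I}(y)=\sum_{s\in\mathcal I}\langle y|(\mathcal C^{(s)}-\mathrm{id})(\Omega_T)|y\rangle=\frac1{d_+}\int\ell_y\sum_sw_s(|S_s|^2-d)\,d\phi .$$

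The second form follows from Eqs. (3) and (4). Apply Lemma 1 with $m=0$ and take real parts:

$$\Delta_{\mathcal I}(y)=-\frac1{d_+}\operatorname{Re}\int\ell_y\sum_uS_u\cdot\bar G_u\,d\phi,\qquad G_u=\sum_{s<u}(w_s+w_u)S_s .$$

The variables $S_u\cdot\bar G_u$ satisfy the hypothesis of Lemma 2, and $\sum_{s<u}(w_s+w_u)^2\le2T|\mathcal I|$. Equation (9) and Lemmas 2 and 4 therefore give

$$\sum_y|\Delta_{\mathcal I}(y)|\le C\sqrt{MT|\mathcal I|}/d_+ .\tag{12}$$

This holds for every test, and merging outcomes cannot increase the left side. In particular it holds for the test that first applies $\mathcal C$ to each copy outside $\mathcal I$. Denote the corresponding quantity by $\Delta'_{\mathcal I}$.

Now let $\mathcal I$ contain each copy independently with probability $1-\tau$. Differentiating $[(1-\tau)\,\mathrm{id}+\tau\mathcal C]^{\otimes T}$ gives, for $\tau<1$,

$$\partial_\tau P_\tau(y)=\frac{\mathbb E_{\mathcal I}\Delta'_{\mathcal I}(y)}{1-\tau},\qquad\sum_y|\partial_\tau P_\tau(y)|\le\frac{CT\sqrt M}{d_+\sqrt{1-\tau}} .$$

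Since $\int_0^\tau(1-z)^{-1/2}dz\le2\tau$ and $d_+\ge kn/2$, Proposition 1 follows.

## IV. A COHERENT REGISTER

Let $h$ be an $(n-k)\times k$ matrix of independent centered complex Gaussians of variance $\lambda/d$, so that $\mathbb E\|h\|_F^2=\lambda$. Let $\phi_h$ be the determinant whose occupied subspace is spanned by the columns of $\begin{pmatrix}I\\h\end{pmatrix}$. Under a change $\dot h$, the component of $\dot\phi_h$ orthogonal to $\phi_h$ has norm

$$\|(I+hh^\dagger)^{-1/2}\,\dot h\,(I+h^\dagger h)^{-1/2}\|_F\le\|\dot h\|_F .\tag{13}$$

The family thus spreads about $\lambda$ excitations over all $d$ particle–hole directions.

Take the projectors $Q_J$ relative to $\phi_0$. Their ranges are inequivalent irreducible representations of $U(k)\times U(n-k)$, and this group preserves the law of $h$. Hence the mean state has the form

$$\omega=\mathbb E|\phi_h\rangle\langle\phi_h|=\sum_J\pi_JQ_J/d_J .$$

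**Proposition 2 (A repeated displacement).** Let $U$ be a unitary that commutes with $\omega$. Compare $T$ copies of $U\phi_h$, with $h$ drawn once, with $T$ copies of $\omega$. For every test with a coherent $r$-level register, the laws of the final records obey

$$\mathrm{TV}^2\le C(\lambda rT+\lambda^2T^2)/d .\tag{14}$$

Appendix C gives the proof. For Theorem 2(i) take $U=I$ and $\lambda=3\varepsilon\le1$. The weight of $\phi_0$ is $\pi_0=\mathbb E\det(I+h^\dagger h)^{-1}$. With $z=\|h\|_F^2$ we have $\mathbb Ez^2\le2\lambda^2$. The Jensen and Cauchy–Schwarz inequalities give

$$\pi_0\ge\exp(-\lambda)>\frac13,\qquad1-\pi_0\ge\mathbb E\frac z{1+z}\ge\frac{\lambda^2}{\lambda+\mathbb Ez^2}\ge\varepsilon .$$

Every eigenvalue of $\omega$ is therefore at most $1-\varepsilon$, so $\omega$ is an alternative. Equation (14), with $\mathrm{TV}\ge1/3$ and $d\ge kn/2$, proves Eq. (5).

## V. PURE ALTERNATIVES

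Fix $\varepsilon$ and put $\delta=\sqrt{1-\varepsilon}/3$. For $k$ below any bound depending on $\varepsilon$, Theorems 1(iii) and 2(ii) follow from Theorem 1(i) of Ref. [1], or from $T\ge1$ when $r>n$ or $n$ is bounded. We may therefore let $k\to\infty$. All limits below are uniform in $n\ge2k$.

Approximating each occupied orbital within $\delta/k$ gives a set of at most

$$(1+2k/\delta)^{2kn}\tag{15}$$

vectors of norm at most one, such that every determinant lies within $\delta$ of one of them. We call this set the net.

### A. Separate measurements

Let $\rho=\mathcal C^3(\Phi)$. Apply Proposition 1 at $\tau=1$ to the test preceded by $\mathrm{id}$, by $\mathcal C$ and by $\mathcal C^2$. Averaged over $\phi$, the records for $\Phi$ and for $\rho$ then differ by at most $CT\sqrt{n+T}/(kn)$ in total variation.

In an occupation basis containing $\phi$, the channel $\mathcal C$ acts on diagonal states as a random walk. The walk stays in place with probability $k/d_+$ and moves to each of $d$ neighbors with probability $1/d_+$. Adjacent configurations have $n-2$ common neighbors. The transition matrix is a multiple of $E^{\mathsf T}E$, where $E$ is the incidence matrix for removing a particle. Its cube is thus positive semidefinite, and its largest entry lies on the diagonal. Counting closed walks gives

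$$\beta:=\|\rho\|=\frac{k^3+3kd+(n-2)d}{d_+^3}\le\frac{12}{k^2n}.\tag{16}$$

We next replace $\rho$ by pure states. We use a variant of the Scrooge ensemble [11], and the kind of one-sided likelihood bound used for purity testing in Ref. [12]. Let $\chi$ be a centered complex Gaussian vector with covariance $\rho$. By Wick's formula and $\operatorname{Tr}\rho^i\le\beta^{i-1}$,

$$1\le z_T:=\mathbb E\|\chi\|^{2T}\le\prod_{i=0}^{T-1}(1+i\beta)\le\exp(\beta T^2/2).$$

Reweight the law of $\chi$ by $\|\chi\|^{2T}/z_T$, and supply $\chi/\|\chi\|$ on every copy. A record $y$ then has probability

$$z_T^{-1}\operatorname{per}\big(\langle y_s|\rho|y_u\rangle\big)_{s,u}\ \ge\ z_T^{-1}\prod_s\langle y_s|\rho|y_s\rangle ,$$

because the permanent of a positive semidefinite matrix is at least the product of its diagonal entries [13]. The replacement changes the law of the record by at most $\beta T^2/2$ in total variation.

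It remains to check that these pure states are alternatives. Before reweighting, Chebyshev's inequality gives $\Pr(\|\chi\|^2<1/2)\le4\beta$. If $\|\chi\|^2\ge1/2$ and $e<\varepsilon$, some net vector $\phi'$ has $|\langle\phi'|\chi\rangle|^2\ge\delta^2/2$. For fixed $\phi'$ this squared overlap is exponentially distributed with mean at most $\beta$. Thus

$$\Pr(e<\varepsilon)\le4\beta+(1+2k/\delta)^{2kn}\exp(-\delta^2k^2n/24)=o(1).\tag{17}$$

By Cauchy–Schwarz, the probability after reweighting is at most $[z_{2T}\Pr(e<\varepsilon)]^{1/2}$. This is still $o(1)$ when $\beta T^2\le1$.

Suppose that $T$ is at most a small constant times $\min\{k\sqrt n,(kn)^{2/3}\}$. The pure ensemble is then within total variation $1/6$ of a random determinant, and it consists of alternatives with probability $1-o(1)$. A successful test would separate the two by $1/3-o(1)$. This proves Theorem 1(iii).

### B. Coherent register

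Take $U=\bigoplus_JU_J$, with independent Haar unitaries on the ranges of the $Q_J$. Proposition 2 applies to each value of $U$ and to the identity. The sources $\phi_h$ and $U\phi_h$ therefore obey Eq. (14) with a larger constant. It suffices to find $\lambda=\lambda(\varepsilon)$ for which $U\phi_h$ has $e\ge\varepsilon$ with probability at least $0.9$, since a successful test then separates the two sources by at least $1/5$.

Let $z_i$ be the eigenvalues of $h^\dagger h$. By the singular value decomposition, $\|Q_J\phi_h\|^2$ is the law of a sum $J$ of independent Bernoulli variables with means $z_i/(1+z_i)$. Its mean $\mu$ obeys

$$\|h\|_F^2-\operatorname{Tr}(h^\dagger h)^2\le\mu\le\|h\|_F^2 .$$

Here $\|h\|_F^2$ has variance $\lambda^2/d$, and $\mathbb E\operatorname{Tr}(h^\dagger h)^2=\lambda^2n/d\le2\lambda^2/k$. So $\mu\to\lambda$ in probability. Since $\mathbb E[2^{-J}\mid h]\le\exp(-\mu/2)$ and $\mathbb EJ\le\lambda$,

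$$\pi_0+\pi_1+\pi_{k-1}+\pi_k\le2\exp(-\lambda/2)+o(1).$$

Choose $\lambda$ with $2\exp(-\lambda/2)\le\delta^2/40$. For large $k$, Markov's inequality shows that the component of $U\phi_h$ in these four sectors has norm at most $\delta$ with probability at least $0.95$.

Every other sector has $d_J\ge\binom k2\binom{n-k}2\ge k^2n^2/64$. There $Q_JU\phi_h=\|Q_J\phi_h\|u_J$, with $u_J$ a uniform unit vector. For a net vector $\phi'$,

$$\Pr\big(|\langle\phi'|u_J\rangle|>\delta\|Q_J\phi'\|\big)\le\exp[-\delta^2(d_J-1)].\tag{18}$$

By Eq. (15), with probability $1-o(1)$ this event occurs for no net vector and no such $J$. Cauchy–Schwarz over $J$ then bounds the overlap of these sectors with each net vector by $\delta$. The overlap of $U\phi_h$ with any determinant is at most $3\delta=\sqrt{1-\varepsilon}$, which proves Theorem 2(ii).

## VI. GAUSSIAN TARGETS

Now let the inputs be states on $n\ge2$ modes that commute with parity. Define $e$ by maximizing over pure fermionic Gaussian states.

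**Proposition 3 (Pure Gaussian targets).** If mixed alternatives are allowed and $0<\varepsilon\le1/3$, separate measurements need $\Omega(n^{4/3}/\varepsilon^{2/3})$ copies. Under the same conditions a coherent $r$-level register needs $\Omega(\min\{n,n^2/r\}/\varepsilon)$ copies. For every fixed $0<\varepsilon<1$, the same orders in $n$ and $r$ are necessary for pure alternatives.

*Proof.* Use the ensembles above in the sector $k=\lfloor n/2\rfloor$. Determinants are Gaussian, so they must be accepted. The mixed alternatives have no eigenvalue above $1-\varepsilon$, so they are far from every pure target. For pure alternatives, replace the net of Sec. V by the net of Gaussian vectors. Its log-cardinality is $O(n^2\ln(n/\delta))$, whereas the exponents in Eqs. (17) and (18) are at least of orders $n^3$ and $n^4$. Both union bounds still tend to zero. ∎

## VII. DISCUSSION

For $k\le\varepsilon\sqrt n$, the test of Ref. [1] reads occupations in random orbital bases. Theorem 1(ii) shows that, against mixed alternatives, neither adaptivity nor interacting measurements can improve on it by more than a constant factor without quantum memory. At fixed filling, $n$ levels do not give a bounded cost, even if the register stays coherent and both errors are allowed.

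Two gaps remain. At fixed filling the cost of separate measurements lies between $n^{4/3}$ and $n^2$. Our exponent comes from the term $t+m$ in Lemma 3, which dominates once the number of copies exceeds $n$. We also do not determine the optimal dependence on $k$ when a register is present. At $r=n$ and fixed threshold, Theorem 2 gives $\Omega(k)$, while storing one particle costs $O(k^2)$ [1]. A version of Lemma 3 for an entangled register would be a natural next step.

## Appendix A: Multiplication by a sum of minors

Let $x$ be an $n\times k$ matrix of independent standard complex Gaussians, and let $\Psi(x)$ be the wedge product of its columns. On holomorphic polynomials use the inner product $\langle G,G'\rangle=\mathbb E\,\bar GG'$. An index $b=(p,i)$ labels an entry of $x$. Write $f^*$ for the adjoint of multiplication by $f$, which is a differential operator with constant coefficients. The Leibniz rule for $f^*(f'G')$ gives the Newman–Shapiro identity [14],

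$$\langle fG,f'G'\rangle=\sum_{s\ge0}\frac1{s!}\sum_{b_1,\dots,b_s}\big\langle(\partial_{b_1}\cdots\partial_{b_s}f')^*G,\ (\partial_{b_1}\cdots\partial_{b_s}f)^*G'\big\rangle .\tag{A1}$$

**Lemma A1 (Derivatives of minors).** Let $f(x)=\langle v|\Psi(x)\rangle$ with $v\in\mathcal H$. For all polynomials $G_b$,

$$\Big\|\sum_b(\partial_bf)G_b\Big\|^2\le2\sum_b\|fG_b\|^2 .\tag{A2}$$

*Proof.* Define polynomial-valued tensors

$$Y_s(b_0;b_1,\dots,b_s)=(\partial_{b_1}\cdots\partial_{b_s}f)^*G_{b_0}.$$

Equation (A1) gives $\sum_b\|fG_b\|^2=\sum_s\|Y_s\|^2/s!$. Let $\mathsf R$ exchange the row indices of $b_0$ and $b_1$, and let $\mathsf K$ exchange their column indices. Two further applications of Eq. (A1) give

$$\Big\|\sum_b(\partial_bf)G_b\Big\|^2=\sum_{s\ge1}\frac{\langle Y_s,\mathsf{RK}\,Y_s\rangle}{(s-1)!},\qquad\sum_{i,i'}\Big\|\sum_p(\partial_{pi}f)G_{pi'}\Big\|^2=\sum_{s\ge1}\frac{\langle Y_s,\mathsf R\,Y_s\rangle}{(s-1)!}.$$

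The second expression is nonnegative, so it suffices to bound the sum of the two.

The polynomial $f$ is multilinear and alternating in the columns. Hence $Y_s$ is antisymmetric in the row indices of $b_1,\dots,b_s$, and separately in their column indices. On tensors antisymmetric in slots $1,\dots,s$, the transposition $(0\,1)$ compresses to

$$\frac1s\sum_{u=1}^s(0\,u)=\frac{I-(s+1)\mathsf A}s,$$

where $\mathsf A$ is the projector that antisymmetrizes all $s+1$ slots. Its eigenvalues lie in $\{1/s,-1\}$.

The compressions of $\mathsf R$ and $\mathsf K$ act on different tensor factors. That of $\mathsf R$ is at most $1/s$, and that of $I+\mathsf K$ lies between $0$ and $2$. Therefore $\langle Y_s,\mathsf R(I+\mathsf K)Y_s\rangle\le2\|Y_s\|^2/s$. Summing over $s$ proves Eq. (A2). ∎

**Lemma A2 (Return to determinants).** Let $j\ge1$ and $\nu=n-k+j$. Put $f_\alpha=\langle v|X_\alpha\Psi\rangle$ and $\mathcal Z_j=\mathbb E\det(x^\dagger x)^j$. Let $H$ and $H_\alpha$ be linear functions of $\Psi^{\otimes(j-1)}$. In integrals over $d\phi$, evaluate all functions at $\Psi=\phi$. Then

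$$\int\Big|\sum_\alpha f_\alpha H_\alpha\Big|^2d\phi\le2(n+j)\sum_\alpha\int|fH_\alpha|^2d\phi,\tag{A3}$$

$$\int|fH|^2d\phi=\frac{\|fH\|^2}{\mathcal Z_j},\qquad\sum_\alpha\int|f_\alpha H|^2d\phi=\frac\nu{\mathcal Z_j}\sum_b\|(\partial_bf)H\|^2 .\tag{A4}$$

*Proof.* Write $x=O\Sigma^{1/2}$. The isometry $O$ is Haar distributed and independent of $\Sigma=x^\dagger x$, and $\Psi(x)=(\det\Sigma)^{1/2}\Psi(O)$. This gives the first identity in Eq. (A4). After reweighting by $(\det\Sigma)^j/\mathcal Z_j$, the matrix $\Sigma$ is complex Wishart with $n+j$ degrees of freedom. Its mean is then $(n+j)I$, and the mean of its inverse is $I/\nu$.

We have $a_p^\dagger a_q\Psi=\sum_ix_{qi}\partial_{pi}\Psi$. With the matrices $\mathbf H=\sum_\alpha\xi^\alpha H_\alpha$ and $G=\mathbf Hx$, it follows that $\sum_\alpha f_\alpha H_\alpha=\sum_b(\partial_bf)G_b$. The Wishart mean gives

$$\frac1{\mathcal Z_j}\sum_b\|fG_b\|^2=(n+j)\,\mathbb E\,|f(O)|^2\|\mathbf H(O)O\|_F^2\le(n+j)\sum_\alpha\int|fH_\alpha|^2d\phi .$$

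Lemma A1 now proves Eq. (A3).

Let $g(x)$ be the matrix of derivatives $\partial_{pi}f$. At $x=O$ we have $\sum_\alpha|f_\alpha|^2=\|g(O)O^{\mathsf T}\|_F^2=\|g(O)\|_F^2$. Differentiating $f(xA)=f(x)\det A$ gives

$$\|g(x)\|_F^2=\det\Sigma\cdot\operatorname{Tr}[g(O)(\Sigma^{\mathsf T})^{-1}g(O)^\dagger].$$

The mean of the inverse Wishart matrix proves the second identity in Eq. (A4). ∎

**Proof of Lemma 3.** Fix a record $y$ of length $t$. Put $j=t+m$, $v=y_t$, $F=\prod_{s<t}\langle y_s|\Psi\rangle$ and $\rho=B_m(\ell_y)$. For $u\in V_m$ write $\hat u=\langle u|\Psi^{\otimes m}\rangle$, so that $\langle u|\rho|u\rangle=\int|fF\hat u|^2d\phi$.

*First bound.* Let $Z_\alpha=B_m(\ell_y\bar S_{t,\alpha})$. For $u,w_\alpha\in V_m$,

$$\sum_\alpha\langle u|Z_\alpha|w_\alpha\rangle=\int fF\hat u\ \overline{\sum_\alpha(f_\alpha-\gamma_\alpha f)F\hat w_\alpha}\ d\phi .$$

Use Cauchy–Schwarz, Eq. (A3) with $H_\alpha=F\hat w_\alpha$, and $\sum_\alpha\gamma_\alpha^2=k$. The squared modulus of this expression is at most

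$$\big(\sqrt{2(n+j)}+\sqrt k\big)^2\,\langle u|\rho|u\rangle\sum_\alpha\langle w_\alpha|\rho|w_\alpha\rangle .$$

The prefactor is at most $5(n+j)$ because $k\le n/2$. Choosing $w_\alpha=\rho^{-1}Z_\alpha^\dagger u$ gives $\sum_\alpha Z_\alpha\rho^{-1}Z_\alpha^\dagger\le5(n+j)\rho$. Take the trace and sum over records.

*Second bound.* Define positive operators $\rho_s$ on $V_m$ by

$$\langle u|\rho_s|u\rangle=\frac1{s!\,\mathcal Z_j}\sum_{b_1,\dots,b_s}\|(\partial_{b_1}\cdots\partial_{b_s}f)^*(F\hat u)\|^2 .$$

Put $R=|S_t|^2+k$. Then $\ell_yR=|F|^2\sum_\alpha|f_\alpha|^2$, and $R$ has mean $d_+$. Equations (A1) and (A4) give

$$\rho=\sum_s\rho_s,\qquad B_m(\ell_yR)=\nu\sum_ss\rho_s .$$

Subadditivity of $\mathcal Q$ yields $\mathcal N_{t,m}(R)\le\nu^2\sum_{y,s}s^2\operatorname{Tr}\rho_s$. The mean of $R$ gives $\nu\sum_{y,s}s\operatorname{Tr}\rho_s=d_+$.

By Eq. (A1),

$$\sum_ss(s-1)\langle u|\rho_s|u\rangle=\frac1{\mathcal Z_j}\sum_{b,b'}\|(\partial_b\partial_{b'}f)F\hat u\|^2 .$$

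This vanishes for $k=1$. For $k\ge2$, sum over an orthonormal basis of vectors $u$, then over $y_t$, and then over the earlier outcomes in reverse order. With $x_i$ the columns of $x$, the result is

$$\sum_{y,s}s(s-1)\operatorname{Tr}\rho_s=k(k-1)(n-k+1)(n-k+2)\,\frac{\mathbb E\big[(\det\Sigma)^{j-1}\|x_1\wedge\dots\wedge x_{k-2}\|^2\big]}{\mathcal Z_j}.$$

Gram–Schmidt orthogonalization writes $\det\Sigma$ as a product of independent Gamma variables of shapes $n,\dots,n-k+1$. The squared wedge is the product of the first $k-2$ of them, so the last ratio equals $1/[\nu(\nu+1)]$. The prefactor is at most $d_+^2$.

Hence $\mathcal N_{t,m}(R)\le d_+^2+\nu d_+$. Expanding the square gives

$$\mathcal N_{t,m}(R-d_+)=\mathcal N_{t,m}(R)-d_+^2\le\nu d_+ ,$$

and $R-d_+=|S_t|^2-d$. ∎

## Appendix B: Leaving the span of determinant powers

**Lemma B1.** Let $L\ge n+1$, and let $\Pi$ project onto $V_L$. For vectors $u_\alpha\in V_L$,

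$$\Big\|(I-\Pi)\sum_\alpha X_\alpha^{(1)}u_\alpha\Big\|^2\le5\sum_\alpha\|u_\alpha\|^2 .$$

*Proof.* The best constant is the norm of

$$K=(I-\Pi)\sum_\alpha X_\alpha^{(1)}\Pi X_\alpha^{(1)}(I-\Pi).$$

This positive operator on $\mathcal H\otimes V_{L-1}$ commutes with $U(n)$. By Eq. (3), its trace is at most $d_+\dim V_L\le2d\dim V_L$.

The space $V_L$ is irreducible with highest weight $(L^k)$. By the Pieri rule, $\mathcal H\otimes V_{L-1}$ is the sum of the representations $(L^{k-J},(L-1)^J,1^J)$ with $0\le J\le k$, each occurring once. The range of $K$ is an equivariant image of $\operatorname{End}(\mathbb C^n)\otimes V_L$. Its highest weights therefore differ from $(L^k)$ by a root or by zero. Only the component $V'$ with $J=1$ can occur, and $K$ is scalar there.

The Weyl dimension formula gives

$$\frac{\dim V'}{\dim V_L}=\frac{d\,(L^2-1)}{(L+k)(L+n-k)}\ge\frac{4d}9,$$

where we used $(L+k)(L+n-k)\le(3L-1)^2/4\le9(L^2-1)/4$. Thus $\|K\|\le9/2$. ∎

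## Appendix C: Prediction for Gaussian displacements

We prove Proposition 2. Write $\psi_h=U\phi_h$. This family has mean state $\omega$ and obeys the speed bound (13). The $2d$ real coordinates of $h$ are independent Gaussians of variance $\varsigma=\lambda/(2d)$.

For states, let $\mathcal B^2(R,S)=2-2\|\sqrt R\sqrt S\|_1$ be the squared Bures distance. It is jointly convex. It is also attained as the squared Hellinger distance of a projective measurement [15]. Since the latter is at most the $\chi^2$ divergence,

$$\mathcal B^2(R,S)\le\sup_{A=A^\dagger}\frac{[\operatorname{Tr}A(R-S)]^2}{\operatorname{Tr}A^2S}.\tag{C1}$$

**Lemma C1 (Prediction under the prior).** Let $\eta(h)$ be any measurable family of states on $r$ levels, with mean $\sigma$. Put $R=\mathbb E\,\eta(h)\otimes|\psi_h\rangle\langle\psi_h|$. Then $\mathcal B^2(R,\sigma\otimes\omega)\le16r\varsigma$.

*Proof.* Restrict the register to the support of $\sigma$ and diagonalize $\sigma$, with eigenvalues $\sigma_i$. For Hermitian $A=\sum_{ij}|i\rangle\langle j|\otimes A_{ij}$, put $a_{ij}(h)=\langle\psi_h|A_{ij}|\psi_h\rangle$.

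Only the part of $\dot\psi_h$ orthogonal to $\psi_h$ changes $a_{ij}$. By Eq. (13), the squared overlaps of these $2d$ coordinate derivatives with any vector $u$ sum to at most $2\|u\|^2$. Hence

$$|\nabla a_{ij}|^2\le4\big(\|A_{ij}\psi_h\|^2+\|A_{ij}^\dagger\psi_h\|^2\big).$$

The Gaussian Poincaré inequality then gives

$$\sum_{ij}\min(\sigma_i,\sigma_j)\operatorname{Var}a_{ij}\le8\varsigma\operatorname{Tr}A^2(\sigma\otimes\omega).$$

Since $\eta^2\le\eta$, we also have

$$\mathbb E\sum_{ij}\frac{|\eta_{ij}|^2}{\min(\sigma_i,\sigma_j)}\le2\,\mathbb E\operatorname{Tr}\sigma^{-1}\eta^2\le2r .$$

Apply Cauchy–Schwarz to $\operatorname{Tr}A(R-\sigma\otimes\omega)=\mathbb E\sum_{ij}\eta_{ji}(a_{ij}-\mathbb Ea_{ij})$, and use Eq. (C1). ∎

**Lemma C2 (Prediction after a record).** For the repeated source, let $R$ be the joint state of the record, the register and the next copy after $t$ steps. Let $\sigma$ be its marginal on the record and the register. Then

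$$\mathcal B^2(R,\sigma\otimes\omega)\le b_t:=(16\lambda r+4\lambda^2t)/d .$$

*Proof.* Let $\ell_y(h)$ be the likelihood of the record. The Gaussian transport and logarithmic Sobolev inequalities [16,17] give a coupling of the posterior variable $h$ to a prior variable $h'$ with

$$\mathbb E[\|h-h'\|_F^2\mid y]\le\varsigma^2\,\mathbb E[|\nabla\ln\ell_y(h)|^2\mid y].$$

The record is the outcome of a measurement on $\psi_h^{\otimes t}$. In each real coordinate its Fisher information is at most the quantum Fisher information [18], which is at most $4t$ by Eq. (13). Averaging over records gives

$$\mathbb E\|h-h'\|_F^2\le8d\varsigma^2t=2\lambda^2t/d .$$

For each record, keep the conditional register state $\eta_y(h)$ and replace the next copy $\psi_h$ by $\psi_{h'}$. By Eq. (13) and joint convexity, this moves $R$ by a squared Bures distance of at most $2\lambda^2t/d$. Conditioning on $h'$ now produces an encoding of a prior variable with the same mean register state. Lemma C1 bounds the remaining squared distance by $8\lambda r/d$. The triangle inequality completes the proof. ∎

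**Lemma C3 (Accumulation).** The final records obey $\mathrm{TV}^2\le8(1+\sqrt3)\sum_{t<T}b_t$.

*Proof.* This is the affinity argument of Refs. [1,8]. We include it because $\omega$ is not maximally mixed here.

Form two experiments, which choose the repeated source with probabilities $3/4$ and $1/4$ and otherwise supply copies of $\omega$. Before step $t+1$, let $R_i$ be their states on the record, the register and the next copy. Let $\sigma_i$ be the marginals without that copy, and put

$$S_i=\sigma_i\otimes\omega,\qquad\Lambda_i=\sqrt{R_i}-\sqrt{S_i}.$$

Then $\sigma_i\le3\sigma_{1-i}$, and joint convexity gives $\sum_i\mathcal B^2(R_i,S_i)\le b_t$. The standard inequality $\operatorname{Tr}\sqrt R\sqrt S\ge\|\sqrt R\sqrt S\|_1^2$ for states gives $\sum_i\|\Lambda_i\|_F^2\le2b_t$.

On the common support of the $\sigma_i$ define

$$\Gamma=2\int_0^\infty\exp(-z\sqrt{\sigma_1})\,\sqrt{\sigma_0}\,\exp(-z\sqrt{\sigma_1})\,dz .$$

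It obeys $\Gamma\sqrt{\sigma_1}+\sqrt{\sigma_1}\Gamma=2\sqrt{\sigma_0}$. Operator monotonicity of the square root gives $0\le\Gamma\le\sqrt3\,I$. Because $R_1$ and $S_1$ have the same marginal,

$$0=\operatorname{Tr}(\Gamma\otimes I)(R_1-S_1)=2\operatorname{Tr}\sqrt{S_0}\Lambda_1+\operatorname{Tr}(\Gamma\otimes I)\Lambda_1^2 .$$

The same reasoning applies with the indices exchanged. Together with $2|\operatorname{Tr}\Lambda_0\Lambda_1|\le\sum_i\|\Lambda_i\|_F^2$, this gives

$$\operatorname{Tr}\sqrt{R_0}\sqrt{R_1}\ge\operatorname{Tr}\sqrt{\sigma_0}\sqrt{\sigma_1}-(1+\sqrt3)b_t .$$

The affinity on the left cannot decrease under the next instrument or the final measurement. It starts at one, so its final value $\mathcal A$ obeys $1-\mathcal A\le(1+\sqrt3)\sum_tb_t$. The two experiments are at total variation distance $\mathrm{TV}/2$, and $(\mathrm{TV}/2)^2\le2(1-\mathcal A)$. ∎

Inserting the values $b_t$ of Lemma C2 proves Eq. (14).
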